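# Inversion Models with Product Formulas Are Recursive

Claude

*Autonomous unpublished manuscript*

## Abstract

The recursive inversion model (RIM) extends the Mallows model and keeps a product formula for the normalization constant. We prove a converse. Extend the Mallows model by counting inversions on arbitrary sets of pairs. If the normalization constant is any finite product of functions of linear combinations of the parameters, then the model is a RIM with tied parameters. The proof rests on a sharp positivity result, which shows that a single evaluation at an $n$-th root of unity detects whether a model is a merge of two smaller ones. We also show that RIMs are exactly the largest families of independent inversion penalties, and we determine which products of Mallows models, or of RIMs, have product formulas.

## 1 Introduction

Models for permutations that penalize inversions owe much of their use to a normalization constant that can be written as a product. Fligner and Verducci (1986) kept this property while adding parameters to the model of Mallows (1957). Meek and Meilă (2014) kept it again when they passed from insertions to merges in their *recursive inversion model* (RIM). In this paper we ask whether the sequence can be continued: is there an inversion model with a product formula that does not come from a merge sort? For extensions of the Mallows model that count inversions on sets of pairs, we show that there is none (Proposition 2). The sets may overlap, and the formula may have any number of factors of any functional form. The main tool (Proposition 3) is an exact nonvanishing result for the characteristic function of a pairwise statistic, which we obtain from Mehta's integral in random matrix theory.

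## 2 Inversion Models and Product Forms

We consider permutations $\sigma$ of $E=\{1,\dots,n\}$, with reference permutation $\sigma_0=(1,\dots,n)$. A *pair* is $(a,b)$ with $a<b$. Its *discrepancy* $D_{ab}(\sigma)$ is $1$ if $\sigma$ puts $b$ before $a$, and $0$ otherwise. For a set $S$ of pairs let $d_S=\sum_{(a,b)\in S}D_{ab}$. Taking all pairs gives the *inversion distance* $d$.

The *inversion model* with *features* $S_1,\dots,S_k$, which are arbitrary sets of pairs, is

$$P(\sigma\mid\theta)\propto\exp\Big(-\theta_0d(\sigma)-\sum_{c=1}^k\theta_cd_{S_c}(\sigma)\Big),\qquad\theta\in\mathbb R^{k+1}.\tag{1}$$

The case $k=0$ is the Mallows model. In the variables $q_c=e^{-\theta_c}$, the normalization constant is the polynomial

$$Z(q)=\sum_\sigma q_0^{d(\sigma)}\prod_{c=1}^kq_c^{d_{S_c}(\sigma)}.$$

We say that an exponential family has a *product form* if, for all real $\theta$, its normalization constant equals

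$$\prod_{j=1}^Jg_j(u_j\cdot\theta)\tag{2}$$

for some finite $J$, some real vectors $u_j$, and some functions $g_j:\mathbb R\to\mathbb C$. No regularity is assumed. This covers every family with independent sufficient statistics, and every ratio of products of factors $1-\text{monomial}$. Having a product form depends only on the linear span of the sufficient statistics modulo constants.

Let $\tau$ be a binary tree whose leaves read $1,\dots,n$ from left to right. An internal vertex $v$ has leaf sets $L_v$ and $R_v$ below its two children, and the *blocks* $L_v\times R_v$ partition the pairs. The RIM on $\tau$ has one parameter for each *vertex discrepancy* $d_{L_v\times R_v}$. We call (1) a *tied RIM* if there is a tree for which every feature is a union of blocks. The model is then the part of that RIM in which the parameter of $v$ is $\theta_0+\sum_{c:\,L_v\times R_v\subseteq S_c}\theta_c$.

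The product formula of the RIM comes from the following known fact. Attach a variable $x_{ab}$ to each pair. For $A\subseteq E$, let $Z_A(x)$ be the sum of $\prod x_{ab}^{D_{ab}}$ over the permutations of $A$, the product being over pairs in $A$. Write $[n]_y!=\prod_{j=1}^n(1+y+\dots+y^{j-1})$, and let $G(l,r;y)=[l+r]_y!/([l]_y!\,[r]_y!)$ be the Gaussian polynomial.

**Proposition 1** *If $A=L\cup R$, every element of $L$ is smaller than every element of $R$, and $x_{ab}=y$ on $L\times R$, then*

$$Z_A(x)=G(|L|,|R|;y)\,Z_L(x)\,Z_R(x).\tag{3}$$

Indeed, a permutation of $A$ consists of a permutation of $L$, one of $R$, and a merge, and $G$ counts merges by inversions (Andrews, 1976). In particular, the Mallows model has $Z=[n]_{q_0}!$. All zeros of $G$ are roots of unity. The number $\zeta=e^{2\pi i/n}$ is a simple zero of $[n]_y!$ for $n\ge2$, and it is a zero of $G(l,n-l;y)$ for every $0<l<n$.

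Our main result is the following.

**Proposition 2** *For an inversion model, the following are equivalent.*

*(a) The model is a tied RIM.*

*(b) The model has a product form.*

*(c) $Z(q)\ne0$ for all complex $q$ with $|q_0|,\dots,|q_k|<1$.*

Repeated use of (3) writes the $Z$ of a tied RIM as a product of Gaussian polynomials evaluated at monomials. So (a) implies (b) and (c). The converses are proved in Section 3.

**Example:** Let $n=3$ and $k=1$. The feature $\{(1,2)\}$ is a block of the tree $((1,2),3)$, and $Z=(1+q_0q_1)(1+q_0+q_0^2)$. The feature $\{(1,3)\}$ is not a union of blocks in either tree. Here $Z=1+2q_0+2q_0^2q_1+q_0^3q_1$, which vanishes at $(-\tfrac12,0)$.

## 3 Characterizing Recursive Inversion Models

By (3), a merge at the root forces a zero at $\zeta$. We first prove a converse to this. We then show that (b) and (c) each produce a zero to which the converse applies.

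### 3.1 A root of unity detects a merge

For distinct $a,b$, let $s_{ab}(\sigma)=1$ if $\sigma$ puts $a$ before $b$, and $-1$ otherwise. For a real antisymmetric matrix $W=(w_{ab})$ and a uniformly random $\sigma$, define

$$\Psi_W(\varphi)=\mathbb E\exp\Big(\frac{i\varphi}{2}\sum_{a<b}w_{ab}s_{ab}(\sigma)\Big).$$

This does not depend on how the elements are numbered. Reversing $\sigma$ shows that it is real and even in $\varphi$. Since $s_{ab}=1-2D_{ab}$ for $a<b$,

$$Z_E(x)=n!\,e^{\frac{i\varphi}2\sum_{a<b}w_{ab}}\,\Psi_W(\varphi)\qquad\text{when }x_{ab}=e^{i\varphi w_{ab}}.\tag{4}$$

A *full cut* of $W$ is a partition of $E$ into nonempty sets $L,R$ with $w_{lr}=1$ for all $l\in L$ and $r\in R$.

**Proposition 3** *Let $n\ge2$ and $|w_{ab}|\le1$ for all $a,b$. Then $\Psi_W(\varphi)>0$ for $|\varphi|<2\pi/n$. Moreover, $\Psi_W(2\pi/n)=0$ if and only if $W$ has a full cut.*

**Proof** If $(L,R)$ is a full cut, renumber so that $L$ precedes $R$. Then (3) and (4) give $\Psi_W(2\pi/n)=0$. For $n=2$ the remaining claims follow from $\Psi_W(\varphi)=\cos(\varphi w_{12}/2)$, so let $n\ge3$.

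We begin with *tournaments*, for which all off-diagonal entries are $\pm1$. We identify such a matrix with its set $T$ of $m=\binom n2$ arcs, where $a\to b$ means $w_{ab}=1$.

*Step 1: an integral formula.* Fix $0<\gamma<2/n$, and note that $\gamma<1$. Let $X_1,\dots,X_n$ be independent standard normal variables. Mehta's integral (Forrester & Warnaar, 2008, equations (1.5)–(1.6)) converges in this range and has the value

$$M(\gamma):=\mathbb E\prod_{a<b}|X_a-X_b|^{-\gamma}=\prod_{j=1}^n\frac{\Gamma(1-j\gamma/2)}{\Gamma(1-\gamma/2)}.\tag{5}$$

For $\varepsilon>0$ and real $t$, with the principal branch,

$$(\varepsilon-it)^{-\gamma}=\frac1{\Gamma(\gamma)}\int_0^\infty p^{\gamma-1}e^{-\varepsilon p}e^{ipt}\,dp.$$

Apply this to $t=X_b-X_a$ for every arc $a\to b$, multiply, and take expectations. For a flow $p\in\mathbb R^T$, let $Bp\in\mathbb R^n$ be the inflow minus the outflow at each element. Fubini's theorem gives

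$$\mathbb E\prod_{a\to b}\big(\varepsilon-i(X_b-X_a)\big)^{-\gamma}=\Gamma(\gamma)^{-m}\int_{(0,\infty)^T}e^{-\|Bp\|^2/2}\prod_{e\in T}p_e^{\gamma-1}e^{-\varepsilon p_e}\,dp.$$

Let $\varepsilon\downarrow0$. On the right we use monotone convergence. On the left, $(\varepsilon-it)^{-\gamma}$ has modulus at most $|t|^{-\gamma}$ and tends to $|t|^{-\gamma}e^{i\pi\gamma\,\mathrm{sgn}(t)/2}$, so (5) justifies dominated convergence.

Now $\mathrm{sgn}(X_b-X_a)=s_{ab}(\sigma)$, where $\sigma$ lists the elements in increasing order of $X$. This $\sigma$ is uniform and independent of the symmetric function $\prod|X_a-X_b|$. Therefore

$$\Psi_T(\pi\gamma)=\frac{I_T(\gamma)}{\Gamma(\gamma)^mM(\gamma)},\qquad I_T(\gamma)=\int_{(0,\infty)^T}e^{-\|Bp\|^2/2}\prod_{e\in T}p_e^{\gamma-1}\,dp.\tag{6}$$

The integrand is positive. Hence $\Psi_T>0$ on $[0,2\pi/n)$, and $\Psi_T(2\pi/n)\ge0$ by continuity.

*Step 2: strongly connected tournaments.* Put $\delta=n-1-m\gamma=(n-1)(1-n\gamma/2)$. As $\gamma\uparrow2/n$, only the factor $j=n$ in (5) is unbounded, so $M(\gamma)=O(1/\delta)$. We show that $I_T(\gamma)$ grows at least this fast when $T$ is strongly connected.

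The matrix $B$ has rank $n-1$, so $K=\ker B$ has dimension $m-n+1\ge1$. Every arc lies on a directed cycle. Summing such cycles gives a vector in $K$ with all entries positive. Hence, for some $0<\kappa<1$,

$$\mathcal C=\{y\in K:\ y_e>\kappa\|y\|\text{ for all }e\}$$

is a nonempty open cone in $K$.

Restrict the integral to $p=y+z$, where $y\in\mathcal C$, $\|y\|\ge1/\kappa$, $z\in K^\perp$ and $\|z\|\le1$. On this region $0<p_e\le2\|y\|$, and $\|Bp\|=\|Bz\|$ is bounded. Since $\gamma<1$, the integrand is at least a constant times $\|y\|^{m(\gamma-1)}$. Polar coordinates in $K$ give

$$I_T(\gamma)\ge C\int_{1/\kappa}^\infty\rho^{m(\gamma-1)}\rho^{m-n}\,d\rho=C\int_{1/\kappa}^\infty\rho^{-1-\delta}\,d\rho=\frac{C\kappa^\delta}{\delta},$$

with $C>0$ independent of $\gamma$. Letting $\gamma\uparrow2/n$ in (6) yields $\Psi_T(2\pi/n)>0$.

*Step 3: general weights.* Let $0<\varphi\le2\pi/n$ and $\beta=\varphi/2$, so that $\beta\le\pi/3$. For $s=\pm1$,

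$$e^{i\beta ws}=\frac{\sin(\beta(1+w))}{\sin2\beta}\,e^{i\beta s}+\frac{\sin(\beta(1-w))}{\sin2\beta}\,e^{-i\beta s}.$$

Using this for every pair gives a sum over all tournaments,

$$\Psi_W(\varphi)=\sum_T\lambda_T\Psi_T(\varphi),\qquad\lambda_T=\prod_{a\to b\text{ in }T}\frac{\sin(\beta(1+w_{ab}))}{\sin2\beta}\ge0.$$

Let $H$ be the digraph with an arc $a\to b$ whenever $w_{ab}>-1$. Then $\lambda_T>0$ exactly when $T\subseteq H$. Any two elements are joined by at least one arc of $H$, so some $\lambda_T$ is positive. With Step 1, this proves positivity below $2\pi/n$.

Suppose that $W$ has no full cut, which says that $H$ is strongly connected. By Steps 1 and 2, it is enough to find a strongly connected tournament in $H$. This is a case of a theorem of Boesch and Tindell (1980), and has a short direct proof.

Suppose $H$ contains both $a\to b$ and $b\to a$, and let $H'$ omit these two arcs. We claim that $H'$ has a path from $a$ to $b$ or from $b$ to $a$. Assume not, and take a third element $t$. Shortest paths in $H$ from $\{a,b\}$ to $t$, and from $t$ to $\{a,b\}$, lie in $H'$. By symmetry let the first start at $a$. The second must then end at $a$. An arc between $t$ and $b$, in either direction, now gives a contradiction.

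So one of the two arcs can be deleted while $H$ stays strongly connected. Repeating this leaves a strongly connected tournament. ∎

### 3.2 Product forms have binomial factors

We work in the ring of Laurent polynomials in $q_0,\dots,q_k$ over $\mathbb C$, which has unique factorization. A *binomial* is $q^u-\omega$, where $\omega\ne0$ and $u$ is an integer vector whose entries have greatest common divisor $1$. Binomials are irreducible, since an invertible monomial change of variables turns $q^u$ into a single variable. A *binomial product* is a nonzero constant times a monomial times a product of binomials. Every divisor of a binomial product is again one.

**Proposition 4** *If an inversion model satisfies (b) or (c), then $Z$ is a binomial product.*

**Proof** Assume (b), and let $F$ be an irreducible factor of $Z$. If the exponent vectors of $F$ lie on a line, then $F$ is a monomial times a polynomial in one monomial. By irreducibility it is then a binomial, up to a unit.

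Suppose instead that they do not lie on a line. For each $u_j$ in (2) we can then choose a real vector $h_j\perp u_j$ such that $h_j\cdot\alpha$ is not constant over the exponent vectors $\alpha$ of $F$. Let $\partial_j=\sum_ch_{jc}\,q_c\,\partial/\partial q_c$, so that $\partial_jq^\alpha=(h_j\cdot\alpha)q^\alpha$.

The polynomial $F$ does not divide $\partial_jF$. Indeed, Newton polytopes add under multiplication, and that of $\partial_jF$ is contained in that of $F$. The quotient would therefore be a constant, contrary to the choice of $h_j$.

For real $\theta$ we have $Z>0$, so $\log Z=\sum_j\log|g_j(u_j\cdot\theta)|$. A finite difference in direction $h_j$ annihilates the $j$-th term. Apply all $J$ differences, divide by the step sizes, and let the steps tend to zero. Since $\log Z$ is smooth,

$$\partial_1\cdots\partial_J\log Z=0.$$

The left side is a rational function of $q$, so it vanishes identically. But if $F$ has multiplicity $\mu$ in $Z$, the left side equals

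$$\mu(-1)^{J-1}(J-1)!\;\frac{\prod_j\partial_jF}{F^J}$$

plus terms with at most $J-1$ factors $F$ in the denominator. As $F$ is prime and divides no $\partial_jF$, this is nonzero, a contradiction.

Now assume (c). For each $w$ with all $|w_c|=1$, the polynomial $z\mapsto Z(zw)$ has no zeros in the open unit disc and equals $1$ at the origin. By Jensen's formula, $\log|Z(zw)|$ has mean zero on $|z|=1$. Averaging over $w$ shows that $\log|Z|$ has mean zero on the unit torus. Boyd (1981) proved that a nonzero integer polynomial with this property is, up to sign and a monomial, a product of cyclotomic polynomials evaluated at Laurent monomials. Over $\mathbb C$ these factors split into binomials. ∎

### 3.3 Recovering the tree

**Proof of Proposition 2** By Proposition 4, it remains to show that a model whose $Z$ is a binomial product is a tied RIM. We use induction on $n$. The cases $n=1$ and $k=0$ are trivial.

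Replacing a feature by its complement is an invertible monomial change of variables in $Z$, and it does not affect (a). We may therefore assume that no feature contains the pair $(1,n)$.

Consider the point $q^*=(\zeta,1,\dots,1)$. Since $Z(q_0,1,\dots,1)=[n]_{q_0}!$, we have $Z(q^*)=0$ and $\partial Z/\partial q_0\ne0$ at $q^*$.

We claim that the other partial derivatives vanish at $q^*$. Take a pair $(a,b)\ne(1,n)$ and set every variable except $x_{ab}$ equal to $\zeta$. Apply (3) with $L=\{1\}$ if $a>1$, and with $R=\{n\}$ otherwise. It shows that $Z_E(x)=0$ for all values of $x_{ab}$. Differentiating in $x_{ab}$ gives $\sum_\sigma\zeta^{d(\sigma)}D_{ab}(\sigma)=0$. Summing over $S_c$ proves the claim.

Write $Z=(q^u-\omega)Q$ with a binomial that vanishes at $q^*$. At that point,

$$q_c\,\frac{\partial Z}{\partial q_c}=u_c\,\omega\,Q(q^*)\qquad(c=0,\dots,k).$$

The case $c=0$ gives $Q(q^*)\ne0$, and the other cases then give $u_1=\dots=u_k=0$. The binomial involves $q_0$ alone, and so

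$$Z(\zeta,q_1,\dots,q_k)=0\quad\text{for all }q_1,\dots,q_k.$$

Choose $q_1=\dots=q_k=e^{-2\pi i/(nk)}$. By (4), $\Psi_W(2\pi/n)=0$ for the antisymmetric matrix with

$$w_{ab}=1-\frac1k\,\#\{c:(a,b)\in S_c\}\in[0,1]\qquad(a<b).$$

Proposition 3 provides a full cut $(L,R)$. Since $w_{lr}\le0$ when $l>r$, the set $L$ precedes $R$. Since $w_{lr}=1$, no feature meets $L\times R$.

Now (3) gives $Z=G(|L|,|R|;q_0)Z_LZ_R$, where $Z_L$ and $Z_R$ normalize the inversion models obtained by restricting the features to $L$ and to $R$. Both divide $Z$, so both are binomial products. By induction they are tied RIMs. Joining their trees under a new root completes the proof. ∎

The proof suggests a greedy test for a product form, which we call FINDTREE.

---

**Algorithm 1** Algorithm FINDTREE

---

**Input** an interval $A\subseteq E$, features $S_1,\dots,S_k$
**if** $|A|=1$ **then** return a leaf
find a split of $A$ into a nonempty initial part $L$ and final part $R$ such that each $S_c$ contains or avoids $L\times R$
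**if** there is none **then** stop and report "no product form"
**Output** the tree with subtrees FINDTREE$(L)$ and FINDTREE$(R)$

---

Any valid split may be used, because by (3) $Z_A$ is a binomial product exactly when $Z_L$ and $Z_R$ are. With two-dimensional prefix sums, each split is tested in time $O(k)$, and the total running time is $O(kn^2)$.

### 3.4 Independent statistics with real weights

We next allow real weights and drop the requirement that the family contain the Mallows model. In exchange we ask for the property that makes RIM estimation a set of univariate problems, namely that the normalization constant be $\prod_cg_c(\theta_c)$. Equivalently, the sufficient statistics are independent under the uniform distribution.

An *inversion penalty* is a nonzero statistic $\sum_{a<b}w_{ab}D_{ab}$ with all $w_{ab}\ge0$. For a tree $\tau$, let $O(\tau)$ be the set of the $2^{n-1}$ leaf orders obtained by exchanging children at any set of internal vertices.

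**Proposition 5** *Let $f_1,\dots,f_k$ be inversion penalties that are independent under the uniform distribution. Then $k\le n-1$. Equality holds if and only if they are positive multiples of the $n-1$ vertex discrepancies of a tree.*

**Proof** Let $S_c$ be the set of pairs with positive weight in $f_c$. The statistic $f_c$ is zero when no pair of $S_c$ is inverted, and maximal when all are. By independence, every combination of these extremes occurs. In particular the sets $S_c$ are disjoint.

Call a choice of one pair from each $S_c$ a *transversal*, and view it as a graph on $E$. Every orientation of this graph is induced by a permutation, so it has no cycle. Thus $k\le n-1$.

Suppose $k=n-1$, so that every transversal is a spanning tree. We use induction on $n$, the case $n=1$ being trivial. Fix a transversal $e_1,\dots,e_{n-1}$, and let $C_c$ be the cut obtained by deleting $e_c$. Every pair in $S_c$ crosses $C_c$, since it can replace $e_c$.

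We claim that some $C_c$ is crossed by no pair from any other $S_{c'}$. Otherwise, draw an arrow $c\to c'$ whenever $c'\ne c$ and a pair of $S_{c'}$ crosses $C_c$. Take a shortest directed cycle $c_1\to\dots\to c_t\to c_1$. It has no chords. For each $j$, with indices modulo $t$, replace $e_{c_{j+1}}$ by a pair of $S_{c_{j+1}}$ that crosses $C_{c_j}$. Each new pair crosses exactly two of $C_{c_1},\dots,C_{c_t}$, and each retained pair crosses none. So no pair of the new transversal crosses the sum modulo 2 of these cuts. That cut is nontrivial, because $e_{c_1}$ crosses it. This contradicts connectedness and proves the claim.

Let $C_c=(L,R)$ be such a cut. If $e_{c'}$ lies in $L$, then $R$ lies on one side of $C_{c'}$, so all of $S_{c'}$ lies in $L$. The same holds for $R$. Thus $|L|-1$ of the statistics depend only on the order of $L$, and $|R|-1$ only on the order of $R$. By induction they are multiples of the vertex discrepancies of trees $\tau_L$ and $\tau_R$.

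For $\sigma_L\in O(\tau_L)$ and $\sigma_R\in O(\tau_R)$, the event that $\sigma$ restricts to these two orders is specified by extreme values of those statistics. By independence, the law of $f_c$ on a uniformly random merge of $\sigma_L$ and $\sigma_R$ is its unconditional law, for every such choice.

Name the sides so that some $(l,r)\in S_c$ has $l\in L$ and $r\in R$. Choose $\sigma_L$ ending in $l$ and $\sigma_R$ starting with $r$. Only the concatenation $\sigma_L\sigma_R$ puts $l$ before $r$. As $f_c=0$ has positive probability, $f_c$ vanishes on this merge and on no other. Hence every pair of $S_c$ has its smaller element in $L$. Also, for every choice of $\sigma_L$ and $\sigma_R$, the concatenation is the only merge with $f_c=0$.

Now take any $l\in L$ and $r\in R$, and again choose $\sigma_L$ ending in $l$ and $\sigma_R$ starting with $r$. Every merge except the concatenation puts $r$ before $l$. One of them differs from the concatenation only by exchanging $l$ and $r$. It follows that $l<r$, that $(l,r)\in S_c$, and that its weight is the least positive value of $f_c$. This value does not depend on $l$ and $r$. So $L$ precedes $R$ and $f_c$ is a multiple of $d_{L\times R}$, and we join $\tau_L$ and $\tau_R$ under a root. ∎

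## 4 Related work

The implication from (a) to (b) is the formula of Meek and Meilă (2014). Its chain case is due to Fligner and Verducci (1986). The riffle independent models of Huang and Guestrin (2012) allow more general merges. All of these works start from a recursive structure, whereas we deduce one.

The closest converse that we know of is due to Sidorenko (1991). He showed that the numbers of linear extensions of a two-dimensional partial order and of its complement have product at least $n!$, with equality exactly for series-parallel orders. Wei (2012) gave the associated product formulas. Gaetz and Gao (2020) showed that all length-additive splittings of the symmetric group come from separable permutations.

Sidorenko's theorem implies one case of Proposition 2. If $d_S$ and $d-d_S$ are independent, then $S$ is the inversion set of a permutation, and independence of the two zero events is his equality. This argument needs the factors to separate two complementary sets of pairs, while (2) allows any number of factors that mix overlapping features. Mixed factors do occur in a neighboring setting. For signed permutations, the two kinds of inversions have generating function $[n]_q!\prod_{j=0}^{n-1}(1+q^jt)$ (Macdonald, 1972). Proposition 2 shows that for ordinary permutations such factors give no new inversion models.

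Weighted inversion statistics were studied by Kadell (1985) and by Degenhardt and Milne (2000). Foata and Zeilberger (1996) introduced the polynomial that counts permutations by backward arcs of a digraph. Celano, Sieger and Spiro (2023) studied it at $-1$, and showed that $-1$ is a zero of multiplicity $\lfloor n/2\rfloor$ for every tournament. That multiplicity cannot distinguish tournaments, whereas the value at $\zeta$ detects strong connectivity. A general theorem of Barvinok (2024) gives $\Psi_W$ a zero-free complex disc with radius of order $1/n$. On the real axis, Proposition 3 gives the exact constant and all extremal cases.

Two ingredients of our proofs have earlier relatives. Producing inversion counts from the phases of fractional powers is familiar from the contour integrals of Dotsenko and Fateev (1985). The cut in the proof of Proposition 5 is the monochromatic cut known for edge colorings without rainbow cycles (Hoffman et al., 2019).

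## 5 Applications and limits

Lebanon and Lafferty (2002) proposed products of Mallows models,

$$P(\sigma\mid\eta)\propto\exp\Big(-\sum_{c=0}^k\eta_c\,d(\sigma,\sigma_c)\Big),$$

where $d(\sigma,\sigma_c)$ is the inversion distance to $\sigma_c$. Meek and Meilă suggested products of RIMs as well. We can now say exactly when these have a product form.

**Proposition 6** *A product of Mallows models has a product form if and only if all its reference permutations lie in $O(\tau)$ for one tree $\tau$. A product of RIMs, each with free parameters, has a product form if and only if their trees agree up to exchanging children.*

**Proof** Number the elements according to $\sigma_0$, and let $S_c$ be the set of pairs that $\sigma_c$ inverts. Then $d(\cdot,\sigma_c)=d-2d_{S_c}+|S_c|$, so modulo constants the statistics have the same span as those of (1). The set $S_c$ is a union of blocks of $\tau$ exactly when $\sigma_c\in O(\tau)$. Proposition 2 gives the first statement.

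Exchanging the children of one vertex changes the distance to the leaf order by a constant minus twice that vertex's discrepancy. So, modulo constants, the vertex discrepancies of a tree $\tau_c$ span the same space as the distances to the members of $O(\tau_c)$. By the first statement, a product form exists exactly when all $O(\tau_c)$ lie in one $O(\tau)$. These sets have the same size, so they are then equal. Finally, $O(\tau)$ determines $\tau$ up to exchanging children, because two pairs share a block exactly when they are always reversed together. ∎

Thus two Mallows models have a product form exactly when their reference permutations differ by a *separable* permutation, one that avoids the patterns 2413 and 3142 (Bose et al., 1998). A product of RIMs has a product form only when it is a single RIM again.

Proposition 3 also applies to oriented graphs, by taking $w_{ab}\in\{0,\pm1\}$. The backward-arc polynomial of an oriented graph on $n\ge2$ vertices is divisible by the $n$-th cyclotomic polynomial if and only if the vertices split into nonempty sets $L,R$ with every arc from $L$ to $R$ present. This is a converse to the formula for joins in Celano et al. (2023, Proposition 2.1(d)).

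Proposition 2 extends to some weighted features. Suppose each feature has nonnegative integer weights, and that on every interval $[a,b]$ the weight $w_{ab}$ is the largest or the smallest one. In Section 3.3, replace complementation by $w\mapsto|w-w_{1n}|$, and replace the divisor $k$ by a sufficiently large integer. The same proof shows that (b) and (c) hold exactly when all the weights are constant on the blocks of one tree. The weights $w_{ab}=b-a$, which give Spearman's statistic, are of this kind. Hence the original two-parameter model of Mallows (1957) has no product form for any $n\ge3$.

Some hypotheses are needed. For $n=3$, the statistics $f_1=D_{12}+D_{23}-D_{13}$ and $f_2=D_{12}+D_{13}$ map the six permutations bijectively onto $\{0,1\}\times\{0,1,2\}$, so they are independent. A generic member of their family gives the three pairs weights of three different magnitudes, which no RIM does. So Proposition 5 fails with signed weights, and a version of Proposition 2 for arbitrary weights must still require that the family contain the Mallows model. We have not settled whether that version holds. Our results also concern formulas only: a model without a product form may still have an efficiently computable normalization constant.
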